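# Linear-Time SMat-Attention: Tight Costs at Every VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

SMat-Attention lets each query read the distant keys that lie on a hyperplane over a finite field. Its masks have VC dimension $d$, and the known algorithm takes $O(T^{2-3/d}+T)$ work on $T$ tokens, which approaches quadratic as $d$ grows. We show that the same masks can be evaluated exactly in $O(T)$ work for every fixed $d$, with the same memory and a subtraction-free forward pass. With Fourier transforms, the work stays linear up to $d=\log T/\log\log T$. We then let the boundary between distant and recent tokens advance every $w$ steps, or remove it altogether. For fixed $d\ge3$, every $w\le T/4$ and worst-case routing, the optimal subtraction-free work is
$$\Theta\big(\min\{T^{1+\lfloor (d-1)/2\rfloor/d},\ T^2/w\}\big),$$
and a streaming decoder attains it. For circuits with bounded complex coefficients, linear work is possible exactly when $w=\Omega(T^{1-1/d}\log T)$.

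## 1 Introduction

Softmax attention (Vaswani et al., 2017) compares every query with every earlier key, so its cost on $T$ tokens is quadratic. Linear attention (Katharopoulos et al., 2020) costs $O(T)$, but each query can read only one running summary. Structured masks offer a compromise, because fast multiplication by a mask gives fast masked kernel attention (Choromanski et al., 2022).

Anand, Ateyeh, Wang and Soljačić (2026) built such masks from finite geometry. In their SMat-Attention, a fixed boundary splits the sequence into distant and recent tokens. Distant keys are assigned points of $\mathbb F_q^{d-1}$, and recent queries are assigned hyperplanes. Their main theorem evaluates the resulting mask, of VC dimension $d$, in $O(T^{2-3/d}+T)$ work. They also give a decoder whose boundary advances every $T/4$ tokens, at $O(1+T^{1-3/d})$ work per token. Both bounds deteriorate once $d>3$. This raises a question: *must the exponent grow with the VC dimension, and if not, what determines the cost of hyperplane routing?*

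We find that the exponent is governed by how often the boundary moves. We prove the following results.

1. **Linear work at every fixed VC dimension.** The original masks admit $O(T)$ forward and backward passes (Theorem 3.1). We also determine the optimal dependence on $d$ and $q$ in two circuit models (Theorem 3.2).
2. **Constant-time decoding with a moving boundary.** For every fixed $d$, worst-case constant work per token suffices even if the boundary advances every $\Theta(T^{1-1/d}\log T)$ tokens. With no boundary at all, the total work is $O(T^{1+\lfloor(d-1)/2\rfloor/d})$. For $d\ge6$, this is polynomially less than the earlier bound for one fixed boundary (Theorem 3.3).
3. **Matching lower bounds.** The subtraction-free decoder is optimal for every step length. The threshold $T^{1-1/d}\log T$ is optimal among circuits with bounded coefficients (Theorem 3.4).

The upper bounds for a fixed boundary adapt two known methods for summing over all hyperplanes: dynamic programming (Feldman et al., 2022) and the Fourier slice identity. Our contribution is to bring them to these masks, to extend the algorithms to every step length, and to prove the lower bounds. Appendix A gives detailed credit.

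## 2 Preliminaries

**Finite-feature attention.** We use the setting of Anand et al. (2026). Token $t$ has features $\phi_t,\psi_t\in\mathbb R^r_{\ge0}$ and an augmented value $\bar v_t=(v_t,1)\in\mathbb R^p$. A *state* is an $r\times p$ matrix. For a mask $\mathbf M$, put
$$Z_t=\psi_t\bar v_t^\top,\qquad Y_t=\sum_j\mathbf M_{tj}Z_j,\qquad \bar y_t=\phi_t^\top Y_t,\qquad o_t=\bar y_{t,1:p-1}/\bar y_{t,p}.$$
All normalizers $\bar y_{t,p}$ are assumed positive. Arithmetic is exact, and index operations have unit cost. Work excludes evaluating the feature and routing maps. Working memory excludes inputs, outputs and their gradients.

**Geometry.** Let $q$ be prime and $d\ge3$. (For $d\le2$ the known bounds are already linear.) Write
$$D=d-1,\qquad P=q^D,\qquad \theta_k=\frac{q^k-1}{q-1}\le 2q^{k-1}.$$
Let $\mathcal A_k$ be the set of the $\theta_k$ vectors in $\mathbb F_q^k$ whose first nonzero coordinate is $1$. The affine hyperplanes of $\mathbb F_q^D$ are $\{x:a^\top x=b\}$ for $a\in\mathcal A_D$ and $b\in\mathbb F_q$. There are $B=q\theta_D\le2P$ of them. Their incidence matrix is $\mathbf C_{H,x}=\mathbf 1\{x\in H\}$. A *flat* is an affine subspace.

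The *prescribed scaling* fixes $d$ and takes $q=\Theta(T^{1/d})$. It gives $q^d=\Theta(T)$ and $P=\Theta(T^{1-1/d})$.

**Masks.** A *routing* gives each token a point $x_t$, its profile, and a hyperplane $H_t$, its type. A boundary function $n(t)<t$ then defines
$$\mathbf M_{tj}=\begin{cases}\mathbf 1\{x_j\in H_t\}& j\le n(t),\\ 1& n(t)<j\le t,\\ 0& j>t.\end{cases}$$
We consider three boundaries.

- The *fixed* mask $\mathbf M^{(d)}$ has $n(t)=0$ for $t\le n$ and $n(t)=n$ for $t>n$. Here $n=c\lfloor T/2c\rfloor$, where $c$ is the chunk width.
- The *stepped* mask $\mathbf M^{(d,w)}$, for an integer $w\ge1$, has $n(t)=\max\{0,(\lfloor(t-1)/w\rfloor-1)w\}$.
- The *boundary-free* mask $\mathbf M^{(d,0)}$ has $n(t)=t-1$. Every earlier key is read through the geometry. We interpret $1/w$ as $\infty$ when $w=0$.

The first two are the masks of Anand et al. (2026, Section 3 and Appendix F).

**Circuit size of a mask.** When $r=1$ and all features equal $1$, computing a coordinate of the $\bar y_t$ amounts to computing $z\mapsto\mathbf Mz$. A *linear circuit* does this with gates $\alpha g+\alpha'g'$, where $g,g'$ are inputs or earlier gates. Let $\mathsf{size}_+(\mathbf M)$ be the least number of gates when $\alpha,\alpha'\ge0$. Let $\mathsf{size}_{\rm b}(\mathbf M)$ be the least number when $\alpha,\alpha'$ are complex with modulus at most $1$. We call these models *subtraction-free* and *bounded*. A circuit may depend on the entire routing. Passing to a submatrix increases neither quantity.

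## 3 Linear-Time SMat-Attention

For the fixed mask, distant keys are pooled into $F_x=\sum_{j\le n:\,x_j=x}Z_j$. Each recent query then reads one entry of $U=\mathbf CF$. Anand et al. compute $U$ with one addition per incidence, or $\Theta(q^{2d-3})$ in all. This is their only superlinear step. We replace it by sharing partial sums over flats of every dimension.

**A hierarchy of flats.** For $0\le k\le D-1$, *level $k$* consists of the flats
$$\Lambda_k(a,b,z)=\{(y,z):y\in\mathbb F_q^{k+1},\ a^\top y=b\},\qquad a\in\mathcal A_{k+1},\ b\in\mathbb F_q,\ z\in\mathbb F_q^{D-1-k}.$$
It has $\theta_{k+1}q^{D-k}\le2P$ members. Level $0$ consists of all points, and level $D-1$ of all hyperplanes.

For $k\ge1$, a vector in $\mathcal A_{k+1}$ is either $(a',\alpha)$ with $a'\in\mathcal A_k$, or the last basis vector $e_{k+1}$. Slicing along coordinate $k+1$ in the first case, and along coordinate $k$ in the second, gives
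$$\begin{aligned}\Lambda_k((a',\alpha),b,z)&=\bigsqcup_{\xi\in\mathbb F_q}\Lambda_{k-1}(a',\,b-\alpha\xi,\,(\xi,z)),\\ \Lambda_k(e_{k+1},b,z)&=\bigsqcup_{\xi\in\mathbb F_q}\Lambda_{k-1}(e_k,\,\xi,\,(b,z)).\end{aligned}\tag{1}$$
We call these $q$ pieces the *children* of the flat.

### 3.1 Chunkwise attention with layered tabulation

**Algorithm 1: Layered tabulation**

1. Set $W_{\{x\}}\gets F_x$ for every point $x$.
2. For $k=1,\dots,D-1$, set $W_\Lambda$ to the sum over the children of $\Lambda$, for all $\Lambda$ at level $k$ in parallel. Then discard level $k-1$.
3. Return $U_H=W_H$ for every hyperplane $H$.

Each level takes fewer than $q^d$ additions, which is $O(T)$ under the prescribed scaling.

**Theorem 3.1 (Chunkwise attention).** *For every $d\ge3$, prime $q$ and routing, the forward and backward passes under $\mathbf M^{(d)}$ can be computed in*
$$O\big((T+K)\,rp+Tc(r+p)\big)$$
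*work and $O((P+T/c)rp+c^2)$ words of working memory. One may take $K=dq^d$ with a subtraction-free forward pass, or $K=P\log P$ using Fourier transforms. The constants are absolute. In particular, under the prescribed scaling the work is $O(Trp+Tc(r+p))$ for every fixed $d$.*

If $q\le T^{1/d}$, then $P\log P\le T^{1-1/d}\log T$. The Fourier version is therefore linear uniformly for $d\le\log T/\log\log T$. The subtraction-free version has a different advantage: no cancellation can occur in the normalizer.

Neither value of $K$ can be improved in its model.

**Theorem 3.2 (Optimality for a fixed boundary).** *For every $d\ge3$ and prime $q$,*
$$(d-2)(q-1)(q^{d-1}-1)\le\mathsf{size}_+(\mathbf C)\le(d-2)q^d,\qquad \mathsf{size}_{\rm b}(\mathbf C)=\Theta(P\log P).$$
*If all profiles occur among the distant keys and all types among the recent queries, then*
$$\mathsf{size}_+(\mathbf M^{(d)})=\Theta(T+dq^d),\qquad \mathsf{size}_{\rm b}(\mathbf M^{(d)})=\Theta(T+P\log P).$$

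The positional routing of Anand et al. satisfies this condition. The first pair of bounds shows that Algorithm 1 is optimal up to a factor $1+O(1/q)$. Both theorems are proved in Appendix C.

### 3.2 Gating

Scalar decay gates replace $\mathbf M_{tj}$ by $\mathbf M_{tj}e^{\lambda_t-\lambda_j}$. Absorbing $e^{\lambda_t}$ into $\phi_t$ and $e^{-\lambda_j}$ into $\psi_j$ preserves all our upper bounds in exact arithmetic. For the fixed mask, the overflow-free rescaling of Anand et al. (2026, Lemma 4) also applies, since it leaves the map $F\mapsto\mathbf CF$ unchanged. Our subtraction-free lower bounds use only the support of the mask, so they hold for gated and row-normalized masks as well.

### 3.3 Decoding with a moving boundary

When the boundary moves rarely, we can repeat the tabulation in the background. When it moves often, we instead store one middle level of the hierarchy.

Iterating (1) partitions a hyperplane $H$ into a family $\mathrm{Read}_k(H)$ of $q^{D-1-k}$ flats at level $k$. A point $x=(y,z)$ lies on exactly $\theta_{k+1}$ flats at that level, namely $\Lambda_k(a,a^\top y,z)$ for $a\in\mathcal A_{k+1}$. Call this family $\mathrm{Write}_k(x)$. Since $\mathrm{Read}_k(H)$ partitions $H$,
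$$\mathbf 1\{x\in H\}=|\mathrm{Write}_k(x)\cap\mathrm{Read}_k(H)|.\tag{2}$$
For $k=\lfloor D/2\rfloor$, both families have at most $2q^k$ members.

**Algorithm 2: Boundary-free decoding**

1. Set $k=\lfloor D/2\rfloor$, and set $W_\Lambda\gets0$ for every $\Lambda$ at level $k$.
2. At token $t$, form $Y_t=Z_t+\sum_{\Lambda\in\mathrm{Read}_k(H_t)}W_\Lambda$ and output $o_t$.
3. Add $Z_t$ to $W_\Lambda$ for every $\Lambda\in\mathrm{Write}_k(x_t)$, and continue with the next token.

**Theorem 3.3 (Streaming decoding).** *Fix $d\ge3$. Let $q$ be prime and $w\ge0$, and let tokens and their routing arrive online. After $O(Prp)$ initialization, attention under $\mathbf M^{(d,w)}$ can be decoded to any length from $O(P)$ cached states, with worst-case work $O(\kappa\,rp)$ per token. Here one may take*

1. *$\kappa=1+\min\{q^{\lfloor D/2\rfloor},\,q^d/w\}$, without subtraction, or*
2. *$\kappa=1+(P\log P)/w$ for $w\ge1$, with bounded coefficients.*

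*The forward and backward passes on $T\ge P$ tokens take $O(T\kappa\,rp)$ work.*

The following lower bounds hold even when the whole routing is known in advance.

**Theorem 3.4 (The cost of moving the boundary).** *Let $d\ge3$ and $w\ge0$, let $q\ge\max\{16,\,2\cdot D!\}$ be prime, and let $T\ge4\max\{P,w\}$. For each of the following inequalities there is a routing that satisfies it:*
$$\mathsf{size}_+(\mathbf M^{(d,w)})\ge\frac{T}{16(D!)^2}\min\Big\{q^{\lfloor D/2\rfloor},\frac{q^d}{w}\Big\},\qquad \mathsf{size}_{\rm b}(\mathbf M^{(d,w)})\ge\frac{T\,P\log_2P}{32(P+w)}.$$
*Both routings can be chosen with $x_t\in H_t$ for all $t$, as in content-based SMat routing.*

Substituting $q=\Theta(T^{1/d})$ into these two theorems gives the bounds in the abstract.

**Corollary 3.5.** *Fix $d\ge3$, use the prescribed scaling, and let $0\le w\le T/4$. The maximum of $\mathsf{size}_+(\mathbf M^{(d,w)})$ over routings is*
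$$\Theta\big(\min\{T^{1+\lfloor(d-1)/2\rfloor/d},\,T^2/w\}\big).$$
*The maximum of $\mathsf{size}_{\rm b}(\mathbf M^{(d,w)})$ is $O(T)$ if and only if $w=\Omega(T^{1-1/d}\log T)$.*

The cache cannot be made smaller, even for the fixed mask.

**Proposition 3.6 (Cache size).** *Let $n\ge rP$, and allow arbitrary nonnegative features and arbitrary routing. Suppose an exact decoder for $\mathbf M^{(d)}$ summarizes the distant block by a vector in $\mathbb R^N$ that depends continuously on the values. Then $N\ge Pr(p-1)$.*

Appendix D proves Theorems 3.3 and 3.4 and Proposition 3.6.

## 4 Conclusion and Future Work

For the fixed SMat masks, a larger constant VC dimension requires a larger cache, but the work remains linear. Polynomial overhead in the subtraction-free model arises from moving the boundary, and we have determined it for every step length.

Our circuit lower bounds concern two restricted models with scalar inputs. They do not address the factor $rp$. For small $w$, the optimal cost with subtraction remains open. The learned variants of Anand et al. can use our tabulation, but their selector still costs $\Theta(T^{2-1/d})$. We report no experiments, and efficient GPU kernels for Algorithms 1 and 2 remain to be developed.

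## References

- E. Anand, A. Ateyeh, A. Wang and M. Soljačić. SMat-Attention: Structured long-context sequence modeling. arXiv:2609.36062, 2026.
- E. Anand, J. van den Brand and R. McCarty. The structural complexity of matrix-vector multiplication. arXiv:2502.21240, 2025.
- A. Ashikhmin and S. Litsyn. Fast decoding of non-binary first order Reed–Muller codes. *Appl. Algebra Engrg. Comm. Comput.* 7, 1996.
- L. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. *IEEE Trans. Audio Electroacoust.* 18, 1970.
- K. Choromanski et al. From block-Toeplitz matrices to differential equations on graphs: towards a general theory for scalable masked Transformers. *ICML*, 2022.
- Z. Dvir and S. Lovett. Subspace evasive sets. *STOC*, 2012.
- V. Feldman, J. Nelson, H. Nguyen and K. Talwar. Private frequency estimation via projective geometry. arXiv:2203.00194, 2022.
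- M. Fredman. Lower bounds on the complexity of some optimal data structures. *SIAM J. Comput.* 10, 1981.
- S. Gashkov and I. Sergeev. On the complexity of linear Boolean operators with thin matrices. *Diskretn. Anal. Issled. Oper.* 17(3), 2010.
- W. Hua, Z. Dai, H. Liu and Q. Le. Transformer quality in linear time. *ICML*, 2022.
- S. Jukna and I. Sergeev. Complexity of linear Boolean operators. *Found. Trends Theor. Comput. Sci.* 9(1), 2013.
- A. Katharopoulos, A. Vyas, N. Pappas and F. Fleuret. Transformers are RNNs. *ICML*, 2020.
- F. Matúš and J. Flusser. Image representation via a finite Radon transform. *IEEE Trans. Pattern Anal. Mach. Intell.* 15, 1993.
- A. Milojević, B. Sudakov and I. Tomon. Incidence bounds via extremal graph theory. arXiv:2401.06670, 2024.
- J. Morgenstern. Note on a lower bound of the linear complexity of the fast Fourier transform. *J. ACM* 20, 1973.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

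**Outline of the Appendices.**

- Appendix A compares our results with earlier work.
- Appendix B collects the tools for the lower bounds.
- Appendix C treats the fixed boundary.
- Appendix D treats decoding and the moving boundary.

## A Related Work

| Quantity | Anand et al. (2026) | This paper |
|---|---|---|
| Fixed boundary, total work | $O(T^{2-3/d}+T)$ | $\Theta(T)$ |
| Step $T/4$, work per token | $O(1+T^{1-3/d})$ | $O(1)$ |
| Step $T^{1-1/d}\log T$, work per token | not treated | $O(1)$ |
| No boundary, subtraction-free total work | not treated | $\Theta(T^{1+\lfloor(d-1)/2\rfloor/d})$ |

*Table 1: Costs for fixed $d\ge3$, $r$, $p$ and $c$ under the prescribed scaling. Every decoder caches $O(T^{1-1/d})$ states.*

**Structured masks.** To our knowledge, the bounds of Anand et al. (2026) were the best stated for these masks. We keep their pooling step, their chunkwise causal branch (see also Hua et al., 2022), and their idea of building the next table in a second buffer. For an arbitrary mask of VC dimension $d$, Anand, van den Brand and McCarty (2025) give $\widetilde O(T^{2-1/d})$ multiplication after preprocessing. Our algorithms depend on the particular geometry.

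**Sums over hyperplanes.** Algorithm 1 is an affine version of the dynamic program of Feldman et al. (2022, Theorem 3.3). Related butterflies decode first-order Reed–Muller codes (Ashikhmin and Litsyn, 1996). Fourier evaluation of the finite Radon transform is classical (Matúš and Flusser, 1993). Gashkov and Sergeev (2010) showed that cancellation speeds up multiplication by point–line incidence matrices.

**Circuit lower bounds.** Nechiporuk, Mehlhorn and Pippenger proved subtraction-free lower bounds for matrices without large all-ones submatrices; see Jukna and Sergeev (2013). Lemma 1 is the counting step of that method. To obtain the leading constant in Theorem 3.2, we apply it at every flat dimension and weight the resulting counts. Subtraction-free bounds for dynamic geometric sums go back to Fredman (1981). The determinant method is due to Morgenstern (1973).

**Evasive sets.** Lemma 3 is a parametrized variant of the construction of Dvir and Lovett (2012), and it uses their degree-reduction argument. Configurations like those of Lemma 4 were built from evasive sets by Milojević, Sudakov and Tomon (2024). We include proofs to obtain explicit constants over the given field.

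## B Auxiliary Lemmas

In a subtraction-free circuit, delete all wires with coefficient zero. An *ancestor* of a node is any node with a path to it, including the node itself. Since nothing cancels, the support of a node's linear form is exactly its set of input ancestors.

**Lemma 1 (Heavy gates).** *Let $o$ be a node of a subtraction-free circuit, $J$ a set of inputs, and $s\ge1$. Call a node heavy if its support contains more than $s$ members of $J$. Then at least $|\mathrm{supp}(o)\cap J|/s-1$ ancestors of $o$ are heavy gates.*

*Proof.* The claim is trivial unless $o$ is heavy. Inputs are not heavy, and successors of heavy nodes are heavy. Let $o$ have $h$ heavy ancestors. They receive at most $2h$ wires. Each of them except $o$ sends a wire to another, so at most $h+1$ of these wires come from nodes that are not heavy. Every path from an input to $o$ uses such a wire. Hence $|\mathrm{supp}(o)\cap J|\le(h+1)s$. ∎

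We use Morgenstern's bound in the form
$$\mathsf{size}_{\rm b}(A)\ge\log_2|\det A'|\quad\text{for every square submatrix }A'\text{ of }A.\tag{3}$$
To see this, list the linear forms of all nodes as the rows of a matrix. The largest modulus of a minor starts at $1$. By multilinearity, each new gate at most doubles it.

**Lemma 2 (A large minor).** *The matrix $\mathbf C$ has rank $P$. If $q^{D-1}\ge16$, it has a $P\times P$ submatrix $\mathbf C'$ with $\log_2|\det\mathbf C'|\ge(P/8)\log_2P$.*

*Proof.* Each point lies on $\theta_D$ hyperplanes, and two distinct points lie on $\theta_{D-1}$. Thus
$$\mathbf C^\top\mathbf C=q^{D-1}I+\theta_{D-1}\mathbf 1\mathbf 1^\top,$$
whose determinant is at least $q^{(D-1)P}$. By Cauchy–Binet, this determinant is a sum of at most $2^B\le4^P$ squared minors. So some minor has modulus at least $(q^{D-1}/4)^{P/2}$. Finally, $q^{D-1}/4\ge q^{(D-1)/2}\ge P^{1/4}$. ∎

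**Lemma 3 (An evasive map).** *Let $1\le m\le D\le q$. For a polynomial $u$ over $\mathbb F_q$, put*
$$\gamma(u)=\big(u(1),\,u(2)^2,\,\dots,\,u(D)^D\big).$$
*A flat of codimension at least $m$ contains $\gamma(u)$ for at most $D!$ polynomials $u$ of degree less than $m$.*

*Proof.* By Gaussian elimination, the points $\xi$ of the flat satisfy $m$ equations
$$\xi_{i_\ell}=\rho_\ell+\sum_{i<i_\ell}\rho_{\ell i}\,\xi_i\qquad(\ell=1,\dots,m)$$
with distinct indices $i_\ell$. Put $y_\ell=u(i_\ell)$. By interpolation, $y\in\mathbb F_q^m$ determines $u$, and every $u(i)$ is a linear form in $y$. Substituting $\xi=\gamma(u)$ therefore gives equations $y_\ell^{i_\ell}=f_\ell(y)$, where $f_\ell$ has total degree less than $i_\ell$.

Let $V$ be their solution set. Every function $V\to\mathbb F_q$ is the restriction of a polynomial. Replacing a factor $y_\ell^{i_\ell}$ of a monomial by $f_\ell$ preserves its values on $V$ and lowers its total degree. So the functions on $V$ are spanned by the monomials in which each $y_\ell$ has exponent less than $i_\ell$. Comparing dimensions gives $|V|\le\prod_\ell i_\ell\le D!$. ∎

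**Lemma 4 (A configuration with little sharing).** *Let $2\le D\le q$, $s=D!$ and $L=q^{\lceil D/2\rceil+1}$. There are a list of at most $L$ points and a list of $L$ hyperplanes in $\mathbb F_q^D$ with at least $q^d$ incidences, such that any $s+1$ entries of the first list lie together on at most $s$ entries of the second.*

*Proof.* Let $m_1=\lfloor D/2\rfloor+1$ and $m_2=\lceil D/2\rceil+1$. Then $m_1\le m_2\le D$ and $m_1+m_2=D+2$. For $\eta\in\mathbb F_q^D$, define
$$H(\eta)=\{\xi:\xi_D=\eta_1\xi_1+\dots+\eta_{D-1}\xi_{D-1}+\eta_D\}.$$
List the points $\gamma(u)+\sigma$ for $\deg u<m_1$, and the hyperplanes $H(\gamma(u'))$ for $\deg u'<m_2$. For a uniformly random shift $\sigma$, each pair is incident with probability $1/q$. Fix a shift that gives at least $q^{m_1+m_2-1}=q^d$ incidences.

Take $s+1$ entries of the point list, and suppose they lie on some $H(\eta)$. By Lemma 3, their affine hull has codimension less than $m_1$. Its dimension is thus at least $m_2-1$, so $m_2$ of the points are affinely independent.

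Dropping the last coordinate is an affine bijection from $H(\eta)$ to $\mathbb F_q^{D-1}$. Hence the vectors $(\xi_1,\dots,\xi_{D-1},1)$ of these $m_2$ points are linearly independent. The parameters $\eta'$ for which $H(\eta')$ contains these points therefore form a flat of codimension $m_2$. By Lemma 3, this flat contains $\gamma(u')$ for at most $s$ choices of $u'$. ∎

## C Chunking Proofs

**Lemma 5 (Tabulation).** *Using $O(P)$ states of memory, both $\mathbf C$ and $\mathbf C^\top$ can be applied to a table of states with either of the following costs:*

1. *$O(dq^d)$ state additions, of which $(d-2)q^d$ suffice for $\mathbf C$;*
2. *$O(P\log P)$ state operations with bounded coefficients.*

*In both cases the index work has the same order, and the constants are absolute.*

*Proof.* **Layered tabulation.** By (1) and induction, Algorithm 1 computes $W_\Lambda=\sum_{x\in\Lambda}F_x$. Level $k$ takes $(q-1)\theta_{k+1}q^{D-k}<q^d$ additions, and $d-2$ levels are computed. Only two levels are stored at once.

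For $\mathbf C^\top$, traverse the levels in reverse and add the state of each flat to its $q$ children. This applies the transposed layers, with at most $2qP$ additions per level.

For addressing, give $e_{k+1}$ the number $0$. Give $(a',\alpha)$ the number $q\nu+\alpha+1$, where $\nu$ is the number of $a'$. Store $z$ as a base-$q$ integer. Each child in (1) is then located in $O(1)$ index operations.

**Fourier tabulation.** Let $\omega=e^{2\pi\mathrm i/q}$ and $\widehat F_\eta=\sum_x\omega^{\eta^\top x}F_x$. Orthogonality of characters gives
$$\sum_{x:\,a^\top x=b}F_x=\frac1q\sum_{\tau\in\mathbb F_q}\omega^{-\tau b}\,\widehat F_{\tau a}.$$
So we compute $\widehat F$, gather the entries $\widehat F_{\tau a}$, and apply one inverse transform for each $a\in\mathcal A_D$. This takes $Dq^{D-1}+\theta_D$ transforms of length $q$, and $O(DB)$ index operations for the gathering.

For each transform we use Bluestein's (1970) identity $\omega^{jl}=\zeta^{j^2}\zeta^{l^2}\zeta^{-(j-l)^2}$, where $\zeta=e^{\pi\mathrm i/q}$. It reduces the transform to a convolution with $2q-1$ numbers of modulus $1$. Evaluate the convolution by radix-two FFTs of length $N\in[2q,4q)$, with precomputed constants. The pointwise multipliers, including the factor $1/N$, have modulus at most $(2q-1)/N\le1$. Each transform thus uses $O(q\log q)$ bounded gates, and the total is $O(P\log P)$.

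For $\mathbf C^\top$, perform the three steps in reverse and replace the gathering by scattered additions. The transform matrices are symmetric, so this gives the transpose at the same cost. A complex state is stored as two real states. ∎

### Proof of Theorem 3.1

**Forward pass.** The output $\bar y_t$ is linear in the mask. We treat the long-range block and the two diagonal blocks separately, add their contributions, and then normalize.

For $t>n$, the long-range state is
$$\sum_{j\le n:\,x_j\in H_t}Z_j=\sum_{x\in H_t}F_x=(\mathbf CF)_{H_t}.$$
Pooling and reading cost $O(Trp)$. By Lemma 5, tabulation costs $O(Krp)$ work and $O(Prp)$ words.

Each diagonal block is ordinary causal linear attention. Stack the features and values of a chunk as $\Phi,\Psi,\bar V$. Let $S$ be the sum of $Z_j$ over the earlier chunks of the same block. The chunk contributes
$$\Phi S+\mathrm{tril}(\Phi\Psi^\top)\bar V.$$
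All the states $S$ come from a prefix sum. Over all chunks, this takes $O(Trp+Tc(r+p))$ work and $O((T/c)rp+c^2)$ words. With Algorithm 1, no step subtracts.

**Backward pass.** The gradient $\delta_t$ of the loss with respect to $\bar y_t$ follows from the final division in $O(p)$ work. The gradients with respect to $\phi_t$, $\psi_j$ and $\bar v_j$ are
$$Y_t\delta_t,\qquad X_j\bar v_j,\qquad X_j^\top\psi_j,\qquad\text{where } X_j=\sum_t\mathbf M_{tj}\,\phi_t\delta_t^\top.\tag{4}$$
For the long-range block, pool $\phi_t\delta_t^\top$ by type over $t>n$, apply $\mathbf C^\top$, and read the entry $x_j$. Lemma 5 gives the same bounds as in the forward pass.

For a diagonal block, the three gradients are
$$\sum_{j\le t}(\delta_t^\top\bar v_j)\psi_j,\qquad\sum_{t\ge j}(\delta_t^\top\bar v_j)\phi_t,\qquad\sum_{t\ge j}(\phi_t^\top\psi_j)\delta_t.$$
Each is a causal or time-reversed linear attention with dimensions $r$ and $p$. The chunk formula above applies to each at the same cost. ∎

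### Proof of Theorem 3.2

The upper bounds follow from Lemma 5, pooling and prefix sums.

**Subtraction-free circuits.** Take a subtraction-free circuit for $\mathbf C$. For a gate $g$, let $k(g)$ be the dimension of the affine hull of its support. A $k$-dimensional flat lies on $\theta_{D-k}$ hyperplanes. So if $k(g)=k$, then $g$ is an ancestor of at most $\theta_{D-k}$ outputs.

Put $\mu_k=1/\theta_{D-k}$ for $1\le k\le D-1$, and $\mu_k=0$ for $k\le0$. These weights are nondecreasing. Let each output pay $\mu_{k(g)}$ to each of its ancestor gates $g$. No gate receives more than $1$ in total, so the size of the circuit is at least the total payment.

Fix an output $H$, whose support has $q^{D-1}$ points. Let $N_k$ be the number of its ancestor gates with $k(g)\ge k$. A set of more than $q^{k-1}$ points has a hull of dimension at least $k$. Lemma 1 with $s=q^{k-1}$ therefore gives $N_k\ge q^{D-k}-1$. Summation by parts shows that $H$ pays
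$$\begin{aligned}\sum_{k=1}^{D-1}(\mu_k-\mu_{k-1})N_k&\ge\sum_{k=1}^{D-1}(\mu_k-\mu_{k-1})(q^{D-k}-1)\\&=\sum_{k=1}^{D-1}\mu_k\,(q^{D-k}-q^{D-k-1})\ \ge\ (D-1)\frac{(q-1)^2}{q}.\end{aligned}$$
Multiplying by the number $B=q(P-1)/(q-1)$ of outputs gives $(d-2)(q-1)(P-1)$.

**Bounded circuits.** Lemma 2 and (3) give $\mathsf{size}_{\rm b}(\mathbf C)\ge(P/8)\log_2P$ when $q^{D-1}\ge16$. The finitely many other cases affect only the constant.

**The full mask.** Under the stated condition, $\mathbf C$ is a submatrix of $\mathbf M^{(d)}$, so both lower bounds carry over. Also, the rows of $\mathbf M^{(d)}$ are distinct, and all but at most two have more than one nonzero entry. Any circuit therefore needs at least $T-2$ gates. ∎

## D Decoding Proofs

### Proof of Theorem 3.3

For $w=0$, identity (2) shows that Algorithm 2 is exact. It uses $O(q^{\lfloor D/2\rfloor})$ state operations per token and $O(P)$ states.

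Let $w\ge1$, and let block $\beta\ge0$ consist of positions $\beta w+1,\dots,(\beta+1)w$. Blocks with negative index are empty. A query in block $\beta$ sees block $\beta-1$ and its own prefix of block $\beta$ in full. Two running sums handle these keys. It sees all blocks up to $\beta-2$ through the geometry, and we give two schemes for this part. All tables start at zero.

**Repeated tabulation.** Keep profile tables $F,\Delta,\Delta'$ and type tables $U,U'$. At the start of block $\beta$, the invariant is:

- $F$ pools all blocks up to $\beta-2$, and $U=\mathbf CF$;
- $\Delta'$ pools block $\beta-1$, and $\Delta=0$.

Token $t$ reads $U_{H_t}$ and adds $Z_t$ to $\Delta_{x_t}$. During the block, we also run the job
$$F\gets F+\Delta',\qquad\Delta'\gets0,\qquad U'\gets\mathbf CF,$$
spreading its operations evenly over the $w$ tokens. At the end of the block, exchange the pointers to $U$ and $U'$, and those to $\Delta$ and $\Delta'$. This restores the invariant.

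By Lemma 5, each token takes $O(1+K/w)$ state operations, with $K=dq^d$ or $K=P\log P$. The memory is $O(P)$ states. This proves part 2.

**A middle level.** Let $k=\lfloor D/2\rfloor$. Keep two level-$k$ tables and the last $2w$ pairs $(x_j,Z_j)$. To *insert* token $j$ into a table, add $Z_j$ to the entries in $\mathrm{Write}_k(x_j)$.

At the start of block $\beta$, the active table holds all blocks up to $\beta-2$. The other table holds all blocks up to $\beta-3$. Token $t$ sums the active entries in $\mathrm{Read}_k(H_t)$, which is exact by (2). It then inserts tokens $t-w$ and $t-2w$, if they exist, into the other table. At the end of the block, that table holds all blocks up to $\beta-1$, and the two tables exchange roles.

Each token takes $O(q^k)$ state operations. We use this scheme when $q^k\le q^d/w$, and layered tabulation otherwise. In the former case $w\le q^{d-k}\le P$, so the memory is again $O(P)$ states. This proves part 1.

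**Backward pass.** By (4), it suffices to apply $\mathbf M$ once more and $\mathbf M^\top$ once. If $w\ge T$, the mask is the ordinary causal mask. If $1\le w<T$, pad the sequence to a whole number of blocks, which at most doubles its length.

A key $j$ in block $\beta$ is seen in full by the queries $t\ge j$ in blocks $\beta$ and $\beta+1$. It is seen through the geometry by all blocks from $\beta+2$ on. In reversed time, $\mathbf M^\top$ is thus a stepped mask with points and hyperplanes interchanged. The first scheme applies with $\mathbf C^\top$. The second applies with $\mathrm{Read}_k$ and $\mathrm{Write}_k$ interchanged, as does Algorithm 2 when $w=0$. The costs are unchanged. ∎

### Proof of Theorem 3.4

**Episodes.** Take a list of at most $L\le P$ points and a list of $L$ hyperplanes, with incidence matrix $A$. Divide the sequence into
$$E=\Big\lfloor\frac{T}{2(L+w)}\Big\rfloor\ge\frac{T}{4(L+w)}$$
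episodes of length $2L+2w$, ignoring any remainder. The inequality uses $T\ge2(L+w)$.

In each episode, assign the listed points as profiles to positions among the first $L$. Call these positions its *keys*. Assign the listed hyperplanes as types to the last $L$ positions, its *queries*. Complete the routing arbitrarily subject to $x_t\in H_t$. This is possible because no position has both its profile and its type prescribed.

A key $j$ and a query $t$ of the same episode satisfy $j\le t-2w-1\le n(t)$. The corresponding submatrix of the mask is therefore $A$. By causality, no query sees a key of a later episode. Restricted to all keys and queries, the mask is thus block lower triangular, with $E$ diagonal blocks equal to $A$.

**Subtraction-free circuits.** Use the lists of Lemma 4, with $s=D!$ and $L=q^{\lceil D/2\rceil+1}$. Say that a gate *belongs* to an episode if it is an ancestor of one of its query outputs and its support contains more than $s$ of its keys.

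A gate belongs to at most one episode, since an ancestor of a query output has no key of a later episode in its support. Now fix an episode, and count the pairs consisting of one of its queries and an ancestor gate that belongs to it. By Lemma 1, summed over the $L$ queries, there are at least $q^d/s-L$ such pairs. By Lemma 4, each gate occurs in at most $s$ of them. Since $L\le q^{d-1}$ and $q\ge2s$, at least
$$\frac1s\Big(\frac{q^d}{s}-L\Big)\ge\frac{q^d}{2s^2}$$
gates belong to the episode. Summing over episodes gives
$$\mathsf{size}_+(\mathbf M^{(d,w)})\ge\frac{Tq^d}{8s^2(L+w)}\ge\frac{T}{16s^2}\min\Big\{\frac{q^d}{L},\frac{q^d}{w}\Big\}.$$
Finally, $q^d/L=q^{\lfloor D/2\rfloor}$.

**Bounded circuits.** Take $L=P$ and $A=\mathbf C'$ from Lemma 2. The block triangular submatrix has determinant $(\det\mathbf C')^E$. By (3),
$$\mathsf{size}_{\rm b}(\mathbf M^{(d,w)})\ge E\cdot\frac P8\log_2P\ge\frac{T\,P\log_2P}{32(P+w)}.\qquad∎$$

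### Proof of Proposition 3.6

For each point $x$ and each $\ell\le r$, take one distant token with profile $x$, key feature $e_\ell$ and a free value $v_{x,\ell}\in\mathbb R^{p-1}$. Give all other tokens key feature $e_1$ and value zero.

If token $n+1$ has type $H$ and query feature $e_\ell$, its output is $\sum_{x\in H}v_{x,\ell}$ divided by a positive number that does not depend on the values. The cache must determine this output for every $H$ and $\ell$. Since $\mathbf C$ has rank $P$, it determines every $v_{x,\ell}$. The cache is therefore a continuous injection from $\mathbb R^{Pr(p-1)}$ to $\mathbb R^N$. By invariance of domain, $N\ge Pr(p-1)$. ∎
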